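# NO SHORT PATCH HELPS MUCH: A CONDITIONAL OCCAM'S RAZOR FOR PREDICTION-POWERED LEARNING OVER FINITE LABEL SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Where a teacher should be trusted depends on the student, and the student depends on the labels. Analyses of prediction-powered learning escape this circle by drawing new labels at every step. We show that, for finite label sets and up to polylogarithmic factors, one labeled sample suffices.

Fix in advance any rule that proposes modifications of a predictor. From $n$ labels we learn a predictor whose population squared error is reduced by at most $\tilde O((k+1)/n)$ under every $k$-bit modification *of that predictor*. A modification may train a student on its pseudo-labels and route teachers using that student's features.

When the input distribution is known, the pseudo-labels can also be made uniformly accurate over any label-Lipschitz class built from the final student by a fixed rule. The error is $\tilde O(\sqrt s\,(\mathfrak R_n+n^{-1/2}))$, where $s$ is the penalized error of the best routing and $\mathfrak R_n$ is a Rademacher complexity of the final class alone.

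Finally, for equilibria of Lipschitz updates in dimension $d$ with $N$ unlabeled examples, we prove that $\sqrt{s/n}+\min\{1,\sqrt{d/(n+N)}\}$ is the minimax rate up to logarithms. The results are statistical: our learner is not computationally efficient.

## 1 INTRODUCTION

Prediction-powered (PP) learning trains a student on teacher predictions and uses labels to remove the resulting bias (Angelopoulos et al., 2023; Shoham et al., 2025). Anonymous (2027) extends it to teachers that are reliable on different inputs. In the single-teacher analysis of that paper, the variance is governed by the squared error of

$$c(x)f(x)+(1-c(x))f_w(x),\tag{1}$$

which follows the teacher $f$ where the confidence $c$ equals one, and the student $f_w$ elsewhere.

This quantity is circular. The best confidence rule depends on the student, which was trained using the confidence rule. The goal of training is circular too, since the gradient, the Hessian and the available fine-tuning directions all depend on the point reached. Anonymous (2027) handles this dependence with a fresh labeled batch in every round, so the label cost grows with the length of training.

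Uniform convergence would instead pay for every student that could have been trained. A holdout set pays only for checking the final student, but it cannot repair a student that fails the check without changing what has to be checked. We ask whether *finding* a predictor that passes its own checks needs many more labels than *verifying* that it does. For finite label sets, we prove that it does not.

**Our contributions.** All rules below are fixed before the labels are drawn, and $\tilde O$ hides powers of $\log(n|\mathcal Y|)$.

- **A conditional Occam's razor.** One predictor passes all bounded tests generated from itself, each at the cost of its description length and its own second moment (Theorem 4.2). It therefore competes with teacher routings built from its own student (Theorem 5.1).
- **Student guarantees at the cost of the final class.** With a known input distribution, pseudo-label guarantees transfer to the population at the complexity of a label-Lipschitz class evaluated at the output (Theorem 6.2). For classes linear in a binary label, the rate is optimal up to logarithms even when the class is fixed in advance (Proposition 6.3).
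- **Labeled and unlabeled budgets for equilibria.** For Lipschitz updates that need not be gradients, residual $\epsilon$ requires $\Omega(d/\epsilon^2)$ examples in the worst case. The number of them that must be labeled does not depend on $d$ (Theorem 7.2).

## 2 Related work

**Prediction-powered learning.** Shoham et al. (2025) tune the weight of one teacher online, and Anonymous (2027) adds confidence and correlated teachers. Ao et al. (2026) and Sfyraki & Wang (2026) study related optimizers. These papers analyze particular stochastic iterations. We study a fixed label budget and allow any training rule.

**Occam bounds and indistinguishability.** Classical Occam bounds charge a competitor its full description length (Barron & Cover, 1991). We charge its length given the learned predictor.

Tests that inspect the predictor arise in multicalibration (Hébert-Johnson et al., 2018) and outcome indistinguishability (Dwork et al., 2021). For $M$ such tests and accuracy $\epsilon$, boosting with fresh samples uses $\tilde O(\epsilon^{-4}\log M)$ labels. Private reuse improves the exponent to three (Bassily et al., 2016). Theorem 4.2 gives exponent two. Błasiok et al. (2024) observe that regularized minimization over a class closed under post-processing leaves no useful post-processing. Our prior is a probabilistic version of that idea.

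**Adaptive data analysis.** For mechanisms that must also be accurate on their sample, the exponent three is necessary (Lyu & Talwar, 2024). Gribelyuk et al. (2026) take up the accuracy dependence of general mechanisms. Ghazi et al. (2024) treat private vector queries, and Nikolov & Tang (2026) give factorization-norm bounds. This work answers queries as they arrive. Our auditor is known in advance, closer to the setting of Elder (2016), and may pose infinitely many tests with different lengths and variances.

**Borrowed tools.** We use the exponential mechanism (McSherry & Talwar, 2007), conditioning of the sample on the output (Jung et al., 2020), and least-squares density-ratio fitting (Kanamori et al., 2009). Our chaining follows Srebro et al. (2010), with truncation in the style of Catoni (2012). The lower bound for equilibria adapts the path embedding of Hirsch et al. (1989) and Rubinstein (2016), who bound queries or computation, to a learner that sees entire sample functions.

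## 3 Problem Setup

We observe $n\ge2$ independent examples from $P$ on $\mathcal X\times\mathcal Y$, and write $Pg=\mathbb E\,g(X,Y)$. A *predictor* is a conditional distribution $p(y\mid x)$, with mean $f_p(x)=\sum_y y\,p(y\mid x)$. The letters $c,C$ denote positive absolute constants, except that $c(x)$ is a confidence.

### 3.1 Teachers and candidates

The error of $f:\mathcal X\to\operatorname{conv}\mathcal Y$ is $\varepsilon(f)=\mathbb E\|Y-f(X)\|^2$. A *training rule* is any map $p\mapsto w(p)$, such as an optimizer run on the pseudo-labels $p$.

**Definition 3.1 (Candidate rule).** A candidate rule assigns to each predictor $p$ countably many functions $f_i^p:\mathcal X\to\operatorname{conv}\mathcal Y$, with lengths $k_i^p$ satisfying $\sum_i e^{-k_i^p}\le1$.

For teachers $f_1,\dots,f_K$, the candidates can be the mixtures $c_0(x)f_{w(p)}(x)+\sum_jc_j(x)f_j(x)$. The confidences may be computed from the student $w(p)$.

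### 3.2 Assumptions

**Assumption 3.2 (Finite labels).** The set $\mathcal Y$ is a finite subset of a Euclidean space, with at least two elements and diameter at most one. The space $\mathcal X$ is an arbitrary measurable space. We put $\Lambda=\log(n|\mathcal Y|)$.

**Assumption 3.3 (Known rules).** Every rule that takes a predictor as input is known to the learner and is independent of the labeled sample. The functions it returns are measurable.

Both assumptions hold throughout. The rules need not be continuous or efficient.

## 4 Self-Audited Learning

**Definition 4.1 (Auditor).** An auditor assigns to each predictor $p$ countably many tests $g_i^p:\mathcal X\times\mathcal Y\to[-1,1]$, with lengths $k_i^p$, such that

$$\sum_y p(y\mid x)\,g_i^p(x,y)=0\quad\text{for all }x,\qquad\sum_ie^{-k_i^p}\le1 .$$

The true conditional distribution has $Pg=0$ on each of its own tests.

**Algorithm 1: Self-audited learning**

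1. Set $J=\lceil\log n\rceil$, $b=\lfloor n/(J+1)\rfloor$, $\gamma=c_0/(J\Lambda)$, $m=\gamma b$ and $\kappa=1/(100J)$, for a small absolute constant $c_0$. Let $S_0,\dots,S_J$ be the empirical measures of disjoint batches of size $b$.
2. A *state* is $h=(p,u_1,\dots,u_J)$, where $p\ge1/(n|\mathcal Y|)$ is a predictor and $u_j:\mathcal X\times\mathcal Y\to[-1/J,1/J]$. It represents the predictor
$$p_h(y\mid x)\propto p(y\mid x)\prod_{j=1}^J(1+u_j(x,y)).$$
The initial state $h_0$ has uniform $p$ and all $u_j=0$.
3. Define a Markov kernel $\mathsf T$ by choosing uniformly among the following $2J+1$ moves.
   - *Reset $j$*, for $1\le j\le J$: replace $u_j$ by zero.
   - *Correct $j$*, for $0\le j\le J$: draw a test $g$ of $p_h$, each with probability $e^{-k}$ for its length $k$, and do nothing with the remaining probability. Put $g_j=\kappa g\prod_{l>j}(1+u_l)$. If $j\ge1$, replace $u_j$ by $u_j+g_j$ clipped to $[-1/J,1/J]$. If $j=0$, replace $p$ by $(1-\frac1n)\,p\,(1+g_0)+\frac1{n|\mathcal Y|}$.
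4. Let $\rho=\sum_{t\ge0}2^{-t-1}\delta_{h_0}\mathsf T^t$, and define
$$E_S(h)=S_0(-\log p)+\sum_{j=1}^J\Big[S_{j-1}\big(u_j+\tfrac12u_j^2\big)-S_ju_j\Big].$$
5. Draw $h$ from $\pi_S(h)\propto\rho(h)e^{-mE_S(h)}$, and return $\hat p=p_h$.

The move *Correct 0* is valid because $g_0$ is centered under $p$ and $|g_0|\le1/2$. For $n$ below an absolute constant, return the uniform predictor.

**Theorem 4.2 (Self-auditing).** *For every auditor, every $P$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, every test $g$ that the auditor assigns to $\hat p$ satisfies*

$$Pg\;\le\;Pg^2+C\Lambda^6\,\frac{k+1/\delta}{n},\tag{2}$$

*where $k$ is the length of $g$.*

No unlabeled data are needed. The proof is in Appendix A.

**Comparison with a holdout.** Suppose that each predictor has $M$ tests. Apply (2) to their multiples by $\pm\epsilon/2$. Then $\tilde O(\epsilon^{-2}\log(2M))$ labels make all of them at most $\epsilon$ in absolute expectation, with probability $0.99$. Up to logarithms, this is the cost of checking $M$ fixed tests.

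**Why there are several batches.** Given the output, batch $j$ behaves like a sample from a slightly biased distribution $Q_j$. The predictor $p$ fits $Q_0$, and $1+u_j$ fits $dQ_j/dQ_{j-1}$ on the relevant tests. The bias of a later batch is bounded by a small fraction of the corrections that it helps to fit. Those corrections are in turn bounded by the neighboring biases. The biases therefore decay geometrically, and the product of corrections carries $Q_0$ to a distribution very close to $P$.

## 5 Learning Where to Trust Heterogeneous Teachers

**Theorem 5.1 (Conditional Occam's razor).** *For every candidate rule there is a learner such that, for every $P$, with probability at least $1-\delta$,*

$$\varepsilon(f_{\hat p})\;\le\;\inf_i\Big\{\varepsilon\big(f_i^{\hat p}\big)+C\Lambda^6\,\frac{k_i^{\hat p}+1/\delta}{n}\Big\}.\tag{3}$$

The output $\hat p$ appears on both sides. The proof is in Appendix B.

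**Effect of student-dependent confidence.** Suppose that a router is a $k$-bit function of the hidden features of $w(\hat p)$. Competing with it costs $\tilde O((k+1)/n)$, however many parameters produced those features. For a student with outputs in $\operatorname{conv}\mathcal Y$, we may also include (1) as a candidate. Its error is then measured at the final student, with no condition on earlier iterates.

## 6 Guarantees for the Student

In this section $P_X$ is known, as in the limit of abundant unlabeled data. Put $\hat P=P_X\otimes\hat p$. For a given candidate rule, define the penalized routing error

$$s=\inf_i\Big\{\varepsilon\big(f_i^{\hat p}\big)+\frac{k_i^{\hat p}+1}n\Big\}.\tag{4}$$

**Definition 6.1.** Let $\Psi$ be a class of real functions $\psi(x,y)$ that are 1-Lipschitz in $y$. Write $D\Psi$ for the class of quotients

$$D\psi(x,y,y')=\frac{\psi(x,y)-\psi(x,y')}{\|y-y'\|},$$

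with value zero when $y=y'$. For any class $\mathcal H$, let

$$\mathfrak R_n(\mathcal H)=\sup_{z_1,\dots,z_n}\mathbb E\sup_{a\in\mathcal H}\Big|\frac1n\sum_i\sigma_ia(z_i)\Big|,$$

where the $\sigma_i$ are independent uniform signs.

**Theorem 6.2 (Transfer at the output).** *Fix a candidate rule and a rule $p\mapsto\Psi(p)$ returning classes that are 1-Lipschitz in $y$. If $P_X$ is known, there is a learner such that, with probability at least $0.99$,*

$$\sup_{\psi\in\Psi(\hat p)}|P\psi-\hat P\psi|\;\le\;C\Lambda^8\sqrt s\,\Big(\mathfrak R_n\big(D\Psi(\hat p)\big)+n^{-1/2}\Big).\tag{5}$$

No bound on the complexity of $\bigcup_p\Psi(p)$ is required. The proof is in Appendix C.

**Examples.** Let $\hat w=w(\hat p)\in\mathbb R^d$. Let $\mathcal L(w)=P\ell(w;\cdot)$ be the true risk and $\hat{\mathcal L}(w)=\hat P\ell(w;\cdot)$ the pseudo-label risk. In each row of Table 1, the corresponding per-example quantity is assumed 1-Lipschitz in $y$. Other Lipschitz constants multiply the bound.

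Table 1: Consequences of Theorem 6.2, omitting the factor $C\Lambda^8$.

| Quantity transferred from $\hat{\mathcal L}$ to $\mathcal L$ | Class $\Psi$ | Error |
|---|---|---|
| Gain of every move in a neighborhood $\mathcal N(\hat w)$ | $\ell(\hat w;\cdot)-\ell(w';\cdot)$, $w'\in\mathcal N(\hat w)$ | $\sqrt s\,(\mathfrak R_n(D\Psi)+n^{-1/2})$ |
| Gain of each of $M$ edits of $\hat w$ | The same, with $M$ members | $\sqrt{s\log(2M)/n}$ |
| Hessian at $\hat w$, in operator norm | $v^\top\nabla^2\ell(\hat w;\cdot)v$, unit $v$ | $\sqrt{s\log(2d)/n}$ |
| Gradient at $\hat w$ | $v^\top\nabla\ell(\hat w;\cdot)$, unit $v$ | $\sqrt{s/n}$ |

The last three rows use the standard Rademacher bounds for finite classes, symmetric matrices (Tropp, 2012) and Euclidean vectors.

Thus a student that is locally optimal on the pseudo-labels is nearly so on the population, at the price of its final neighborhood. In the special case of a stationary student, the squared gradient is $\tilde O(s/n)$. Theorem 7.2 of Anonymous (2027) gives order $n^{-1/2}$ with $n$ labels in total, although its algorithm is efficient.

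**Proposition 6.3 (Optimality for each class).** *Let $\mathcal H=-\mathcal H$ be a class of functions on $\mathcal X$ with $\sup_{a,x}|a(x)|=1$. Let $0<s_0\le1/4$ and $\mathcal Y=\{\pm\sqrt{s_0}\}$, so that the teacher $f=0$ has error $s_0$. Put $\Psi=\{a(x)y:a\in\mathcal H\}$. There is a known $P_X$ such that every learner, for some $P_{Y\mid X}$, has*

$$\mathbb E\sup_{\psi\in\Psi}|P\psi-\hat P\psi|\;\ge\;\frac{c\sqrt{s_0}}{\log^2n}\big(\mathfrak R_n(D\Psi)+n^{-1/2}\big).$$

For $s_0\ge1/n$ this matches (5) up to logarithms.

## 7 Rates for Teacher–Student Equilibria

When pseudo-labels serve as training targets and the teacher or confidence follows the student, the mean update need not be a gradient. Training then seeks an equilibrium. We now take $P_X$ to be unknown and observe $N$ additional unlabeled examples.

Let $\mathbb B$ be the unit ball of $\mathbb R^d$. For a known update $V(w;x,y)\in\mathbb R^d$, define

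$$\operatorname{res}(w)=\big\|w-\Pi_{\mathbb B}\big(w+\mathbb E\,V(w;X,Y)\big)\big\|.$$

**Assumption 7.1.** The update is 1-Lipschitz in $y$. A function $G(x,y)$ with $\mathbb E G^2\le1$ bounds both its norm and its Lipschitz constant in $w\in\mathbb B$.

Brouwer's theorem gives a point of zero residual.

**Theorem 7.2 (Minimax rate).** *Consider problems satisfying Assumption 7.1.*

*(a) Let $\mathcal F$ be a fixed finite family of routed teachers, and put $s=\min_{f\in\mathcal F}\varepsilon(f)+\log(2|\mathcal F|)/n$. Some learner achieves, with probability at least $0.9$,*

$$\operatorname{res}(\hat w)\le C\Lambda^8\sqrt{\frac sn}+C\sqrt{\frac d{n+N}}.$$

*(b) Let $d$ exceed an absolute constant, and let $0<s_0\le1/4$. For every learner there is a problem with binary labels and one teacher of error at most $s_0$ on which, with probability at least $1/3$,*

$$\operatorname{res}(\hat w)\ge c\sqrt{\frac{s_0}n}+c\min\Big\{1,\sqrt{\frac d{n+N}}\Big\}.$$

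For one teacher with $s_0\ge1/n$, the two parts match up to logarithms. Teacher quality governs the labeled budget, and dimension governs the total budget. The lower bound allows unlimited computation and reuse of examples. The proof is in Appendix D.

## 8 Conclusions and Future Work

For finite label sets, the circular dependence among student, confidence and optimality criterion costs only a polylogarithmic factor in labels. The learner samples from a distribution over sequences of repairs, which may take exponential time or worse. We have not optimized the logarithmic factors or the dependence on failure probability. Efficient versions for structured auditors, and extensions to unequal labeled and unlabeled marginals, are left open.

## REFERENCES

- N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *JACM*, 1997.
- A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, T. Zrnic. Prediction-powered inference. *Science*, 2023.
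- Anonymous. Not all teachers are created equal: Confidence-aware prediction-powered learning from heterogeneous teachers. ICLR submission, 2027.
- R. Ao, H. Chen, H. Liu, D. Simchi-Levi, W. W. Sun. PPI-SVRG. arXiv:2601.21470, 2026.
- R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 2008.
- A. Barron, T. Cover. Minimum complexity density estimation. *IEEE Trans. Inf. Theory*, 1991.
- R. Bassily et al. Algorithmic stability for adaptive data analysis. *STOC*, 2016.
- J. Błasiok, P. Gopalan, L. Hu, A. Kalai, P. Nakkiran. Loss minimization yields multicalibration for large neural networks. *ITCS*, 2024.
- O. Catoni. Challenging the empirical mean and empirical variance. *Ann. Inst. H. Poincaré*, 2012.
- C. Dwork, M. Kim, O. Reingold, G. Rothblum, G. Yona. Outcome indistinguishability. *STOC*, 2021.
- S. Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492, 2016.
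- H. Federer. Curvature measures. *Trans. AMS*, 1959.
- B. Ghazi et al. On convex optimization with semi-sensitive features. *COLT*, 2024.
- E. Gribelyuk et al. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
- Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration. *ICML*, 2018.
- M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.
- C. Jung et al. A new analysis of differential privacy's generalization guarantees. *ITCS*, 2020.
- T. Kanamori, S. Hido, M. Sugiyama. A least-squares approach to direct importance estimation. *JMLR*, 2009.
- X. Lyu, K. Talwar. Fingerprinting codes meet geometry. arXiv:2412.14396, 2024.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- A. Nikolov, H. Tang. Private online release of adaptive linear queries. arXiv:2611.05602, 2026.
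- A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016.
- M.-E. Sfyraki, J.-K. Wang. Training with ML-labeled data via stochastic first- and zeroth-order optimization. arXiv:2610.26790, 2026.
- N. Shoham et al. Prediction-powered semi-supervised learning with online power tuning. *NeurIPS*, 2025.
- N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## A PROOF OF THEOREM 4.2

We may assume that $n$ exceeds an absolute constant, since otherwise (2) is trivial. The support of $\rho$ is countable. Write $E_S(h)=\sum_{j=0}^JS_j\phi_j(h)$, where $u_{J+1}=0$ and

$$\phi_0=-\log p+u_1+\tfrac12u_1^2,\qquad\phi_j=-u_j+u_{j+1}+\tfrac12u_{j+1}^2\quad(j\ge1).$$

All these functions are bounded in absolute value by $2\Lambda$.

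Let $h$ be the sampled state. Put $Q_j=\mathbb E[S_j\mid h]$ and $r_j=dQ_j/dP$. By symmetry, $Q_j$ is the conditional law of one example in batch $j$ given $h$. Unmarked norms are in $L^2(P)$. For another state $h'$, define

$$\operatorname{gain}(h')=\sum_jQ_j\big[\phi_j(h)-\phi_j(h')\big].$$

### A.1 No move has a large gain

**Lemma A.1.** *There is $\xi=\xi(h)\ge0$ with $\mathbb E\xi\le\log(4J+3)$ such that every reset has gain at most $\xi/m$. Every correction using a test of length $k$ has gain at most $(k+\xi)/m$.*

*Proof.* The definition of $\rho$ gives $\rho\mathsf T\le2\rho$. Hence, for every sample,

$$\sum_{h,h'}\pi_S(h)\mathsf T(h,h')e^{m(E_S(h)-E_S(h'))}=\frac{\sum_{h'}(\rho\mathsf T)(h')e^{-mE_S(h')}}{\sum_{h'}\rho(h')e^{-mE_S(h')}}\le2.$$

Average over the sample and condition on $h$. The exponent is linear in the empirical measures, and $\mathsf T$ does not depend on them. By Jensen's inequality,

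$$W=\sum_{h'}\mathsf T(h,h')e^{m\operatorname{gain}(h')}$$

has mean at most two. Set $\xi=\log(1+(2J+1)W)$. A reset has probability $1/(2J+1)$, and a correction with a given test has probability $e^{-k}/(2J+1)$. Each term of $W$ is at most $W$, which gives both bounds. □

### A.2 The bias of a batch

**Lemma A.2.** *If $c_0$ is small enough, then for every $j$,*

$$|r_j-1|\le\frac1{4J},\qquad\mathbb E\|r_j-1\|^2\le C\gamma^2\,\mathbb E\|\phi_j(h)\|^2.$$

*Proof.* Let $Z$ be one example in batch $j$, and write $\phi=\phi_j$. Delete its term from $E_S$, and let $\pi^-$ be the resulting Gibbs distribution. Since $m/b=\gamma$, when $Z=z$ we have

$$R(h,z):=\frac{\pi_S(h)}{\pi^-(h)}=\frac{e^{-\gamma\phi(h;z)}}{\sum_{h'}\pi^-(h')e^{-\gamma\phi(h';z)}}.$$

Therefore

$$|R(h,z)-1|\le C\gamma\Big(|\phi(h;z)|+\sum_{h'}\pi^-(h')|\phi(h';z)|\Big)\le\frac{Cc_0}J.\tag{6}$$

Let $\mathbb E^-$ refer to the experiment that draws $h$ from $\pi^-$. In that experiment $h$ and $\pi^-$ are independent of $Z$. Put $\bar R(h,z)=\mathbb E^-[R(h,z)\mid h]$. Bayes' rule gives $r_j=\bar R/P\bar R$, so (6) proves the first claim.

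It also gives $\|r_j-1\|\le2\|\bar R-1\|$, and shows that the laws of $h$ in the two experiments are within a factor of two. By Jensen's inequality and (6),

$$\mathbb E\|r_j-1\|^2\le8\,\mathbb E^-\|R-1\|^2\le C\gamma^2\,\mathbb E^-\|\phi(h)\|^2\le2C\gamma^2\,\mathbb E\|\phi(h)\|^2.\qquad\square$$

Put $v_j=r_j/r_{j-1}-1$. The lemma gives $|v_j|\le1/J$. For every bounded $u$,

$$Q_{j-1}\big(u+\tfrac12u^2\big)-Q_ju=\tfrac12Q_{j-1}(u-v_j)^2-\tfrac12Q_{j-1}v_j^2.\tag{7}$$

### A.3 The biases decay

**Lemma A.3.** $\mathbb E\|r_J-1\|^2\le1/n+\mathbb E\xi/m$.

*Proof.* Apply Lemma A.1 to the reset of $u_j$. By (7),

$$Q_{j-1}(u_j-v_j)^2\le Q_{j-1}v_j^2+2\xi/m.$$

All densities $r_j$ lie in $[1/2,2]$, so

$$\|u_j\|^2\le C\big(\|r_{j-1}-1\|^2+\|r_j-1\|^2+\xi/m\big).$$

Let $a_j=\mathbb E\|r_j-1\|^2$, with $a_{J+1}=0$, and let $\zeta=\mathbb E\xi/m$. For $j\ge1$ we have $|\phi_j|\le|u_j|+2|u_{j+1}|$. Lemma A.2 and a small choice of $c_0$ then yield

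$$a_j\le\tfrac1{20}(a_{j-1}+a_j+a_{j+1}+\zeta),\qquad1\le j\le J.$$

Thus $A_j=\max_{i\ge j}a_i$ satisfies $A_j\le(3A_{j-1}+\zeta)/20$. Since $A_0\le1$, we get $A_J\le(3/20)^J+\zeta\le1/n+\zeta$. □

### A.4 Adding the corrections

Fix a test $g$ of $\hat p$ with length $k$. Let $\Delta_j$ be the gain of *Correct $j$* with this test.

For $j\ge1$, clipping cannot increase the distance to $v_j$. Equation (7) and the identity $g_{j-1}=(1+u_j)g_j$ give

$$\Delta_j\ge Q_{j-1}\big[g_j(v_j-u_j)\big]-\tfrac12Q_{j-1}g_j^2=Q_jg_j-Q_{j-1}g_{j-1}-\tfrac12Q_{j-1}g_j^2.$$

For $j=0$, use $\log(1+t)\ge t-t^2$ for $|t|\le1/2$ to obtain

$$\Delta_0\ge Q_0g_0-Q_0g_0^2-2/n.$$

Here $g_J=\kappa g$ and $|g_j|\le e\kappa|g|$. The linear terms telescope. The quadratic terms total at most $15J\kappa^2Pg^2\le\frac\kappa2Pg^2$. Moreover,

$$Q_Jg\ge Pg-\tfrac12Pg^2-\tfrac12\|r_J-1\|^2.$$

Summing over $j$ and applying Lemma A.1 gives

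$$Pg-Pg^2\le\frac{J+1}{\kappa m}\,k+\Big[\frac{J+1}{\kappa m}\,\xi+\frac2{\kappa n}+\frac12\|r_J-1\|^2\Big].$$

The coefficient of $k$ is at most $C\Lambda^5/n$. The bracket is nonnegative and does not depend on $g$. By Lemmas A.1 and A.3, its mean is at most $C\Lambda^6/n$. Markov's inequality completes the proof. □

## B PROOF OF THEOREM 5.1

For each candidate $f=f_i^p$, use the centered test

$$g(x,y)=\tfrac12\langle f(x)-f_p(x),\,y-f_p(x)\rangle$$

with length $k_i^p$. Since $\|y-f_p(x)\|\le1$, we have $4Pg^2\le P\|f-f_p\|^2$. Hence

$$\varepsilon(f_p)-\varepsilon(f)=4Pg-P\|f-f_p\|^2\le4(Pg-Pg^2).$$

Apply Theorem 4.2. □

## C PROOFS FOR SECTION 6

Points $z_1,\dots,z_k$ are *$\delta$-shattered* by a class if there are levels $t_i$ such that every sign pattern $\sigma$ has a member $a$ with $\sigma_i(a(z_i)-t_i)\ge\delta$ for all $i$. Let $\operatorname{fat}_\delta$ be the largest such $k$. We use two standard facts about $[-1,1]$-valued classes.

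- **Packing** (Alon et al., 1997). If $M$ members are pairwise more than $\delta$ apart in the maximum norm on $L$ points, then $\log M\le C(1+\operatorname{fat}_{c\delta})\log^2(2L/\delta)$.
- **Shattering** (Srebro et al., 2010). If $k\le n$ points are $\delta$-shattered, then $\mathfrak R_n\ge c\delta\sqrt{k/n}$. This follows by repeating each point about $n/k$ times and applying Khintchine's inequality.

### C.1 Proof of Theorem 6.2

We combine three lists of tests, giving each one third of the weight, and apply Theorem 4.2 with $\delta=0.01$. The first list is that of Appendix B. Put $\theta=\Lambda^6/n$.

Let $\mu$ be the law of $(X,Y,Y')$, where $Y'\sim\hat p(\cdot\mid X)$ is conditionally independent of $Y$. With $R=\|Y-Y'\|$,

$$P\psi-\hat P\psi=\mu(R\,D\psi).\tag{8}$$

**The residual scale.** Let $v(x)=\sum_yp(y\mid x)\|y-f_p(x)\|^2$. The second list consists of the centered test $g=\frac12(v-\|y-f_p\|^2)$. It satisfies

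$$Pg=\tfrac12\big(Pv-\varepsilon(f_p)\big),\qquad Pg^2\le\tfrac14\big(Pv+\varepsilon(f_p)\big).$$

At $p=\hat p$, inequality (2) gives $Pv\le3\varepsilon(f_{\hat p})+C\theta$. Since $\mu R^2=\varepsilon(f_{\hat p})+Pv$, the first list now gives

$$\bar s:=\mu R^2+\theta\le C\Lambda^6s.\tag{9}$$

**Covers.** For each $p$, set $r=\mathfrak R_n(D\Psi(p))+n^{-1/2}$ and $\delta_i=2^{-i}$. Let $I$ be the largest $i\ge1$ with $\delta_i\ge C_1r$, or zero if there is none, where $C_1$ is a large constant. Then $I\le C\Lambda$. By the shattering fact,

$$\operatorname{fat}_{c\delta_i}\le\min\{n,\,Cnr^2/\delta_i^2\},\qquad1\le i\le I.$$

Let $\mu_0$ be the product of $P_X$ and two uniform labels. It is known to the learner, and $\mu\le|\mathcal Y|^2\mu_0$. Put $\eta=(n|\mathcal Y|)^{-2}$. Choose a maximal family $\mathcal C_i\subset D\Psi(p)$ whose members differ pairwise by more than $\delta_i$ on a set of $\mu_0$-measure greater than $\eta$.

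Any $M\ge2$ such members are separated, with positive probability, by $\lceil2\eta^{-1}\log M\rceil$ random points. The packing fact first gives $\log\log M\le C\Lambda$. Substituting this back gives

$$\log|\mathcal C_i|\le k_i:=C\Lambda^2nr^2/\delta_i^2.\tag{10}$$

For $a\in D\Psi(p)$, maximality provides $a_i\in\mathcal C_i$ within $\delta_i$ of $a$ outside a set of $\mu$-measure $n^{-2}$. Set $a_0=0$. Let the *link* $d_i$ be $a_i-a_{i-1}$ clipped to $[-3\delta_i,3\delta_i]$. There are at most $e^{2k_i}$ possible links at level $i$. Each is antisymmetric in $(y,y')$.

Outside a set of $\mu$-measure $I/n^2$, we have $|a-\sum_id_i|\le\delta_I$. Everywhere this difference is at most four. Thus

$$|\mu(Ra)|\le\sum_{i=1}^I|\mu(Rd_i)|+Cr\sqrt{\bar s}+4I/n^2.\tag{11}$$

**Tests for the links.** For each possible link $d_i$ and each $\lambda=\pm2^l$ with $l\in\mathbb Z$, the third list contains

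$$g(x,y)=\sum_{y'}p(y'\mid x)\operatorname{clip}_{[-1,1]}\big(\lambda\|y-y'\|\,d_i(x,y,y')\big).$$

Antisymmetry makes this test centered. We can assign it a length of at most $C(k_i+\log(2+|l|))$.

Use $|t-\operatorname{clip}(t)|\le t^2$, and use Jensen's inequality to bound $Pg^2$. Then (2) gives, for $\lambda=2^l$,

$$|\mu(Rd_i)|\le C\lambda\delta_i^2\bar s+C\theta\,\frac{k_i+\log(2+|l|)}\lambda.$$

Choose $\lambda$ within a factor of two of $\delta_i^{-1}\sqrt{\theta k_i/\bar s}$. Then $|l|\le C\Lambda$, so

$$|\mu(Rd_i)|\le C\delta_i\sqrt{\bar s\,\theta k_i}\le C\Lambda^4r\sqrt{\bar s}.$$

Insert this into (11), and use (8), (9) and $r\sqrt s\ge1/n$. This proves (5). □

### C.2 Proof of Proposition 6.3

Let $\varrho$ be the supremum of $\delta\sqrt{k/n}$ over $\delta$-shattered sets of size $1\le k\le n$. Symmetry and normalization of $\mathcal H$ give $\varrho\ge n^{-1/2}$.

For $\delta>\varrho$ we have $\operatorname{fat}_\delta\le n\varrho^2/\delta^2$. The packing fact and Dudley's entropy bound give

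$$\mathfrak R_n(D\Psi)\le\mathfrak R_n(\mathcal H)\le C\varrho\log^2n.$$

Choose a shattered set with $\delta\sqrt{k/n}\ge\varrho/2$, and let $P_X$ be uniform on it. For a sign vector $\sigma$, set $\mathbb E[Y\mid x_i]=\frac14\sigma_i\sqrt{s_0k/n}$. The sample laws of neighboring sign vectors have relative entropy at most $1/2$. By Assouad's lemma, for some $\sigma$ the errors $e_i=\mathbb E[Y\mid x_i]-f_{\hat p}(x_i)$ satisfy

$$\mathbb E\,\frac1k\sum_i|e_i|\ge c\sqrt{s_0k/n}.$$

Take the two members of $\mathcal H$ that realize the signs of $e$ and of $-e$. Their errors differ by at least $2\delta k^{-1}\sum_i|e_i|$. One of them therefore has absolute error at least $\delta k^{-1}\sum_i|e_i|$, whose mean is at least $c\sqrt{s_0}\,\varrho$. □

## D PROOF OF THEOREM 7.2

### D.1 Upper bound

Randomly permute the $n+N$ examples, and condition on the resulting pool, including its hidden labels. The labeled positions form a uniform random subset. They suffice to simulate $n$ independent uniform draws from the pool: take the next labeled position, in random order, whenever the simulation calls for a new index.

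For each predictor $p$ on the pool, let $w(p)$ be an equilibrium of the pool-average update with labels drawn from $p$. It exists by Brouwer's theorem. Apply Theorem 6.2 to the uniform distribution on the pool, with candidates $\mathcal F$ and

$$\Psi(p)=\{\langle v,V(w(p);\cdot)\rangle:\|v\|\le1\}.$$

Here $\mathfrak R_n(D\Psi)\le n^{-1/2}$. By Markov's inequality, the best fixed candidate has pool error at most 100 times its population error, with probability $0.99$. Hence the pseudo-labeled and truly labeled pool updates differ at $w(\hat p)$ by at most $C\Lambda^8\sqrt{s/n}$.

The function $(v,w)\mapsto\langle v,V(w;z)\rangle$ is $2G(z)$-Lipschitz on $\mathbb B\times\mathbb B$. Symmetrization and Dudley's bound show that the pool and population updates differ uniformly by at most $C\sqrt{d/(n+N)}$, with probability $0.99$. Projection is nonexpansive, so adding the two errors proves (a).

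### D.2 The labeled term

Take $Y\in\{\pm\sqrt{s_0}\}$, a constant input, the teacher $f=0$, and $V=(Ye_1-w)/4$. Then $\operatorname{res}(w)\ge|w_1-\mathbb EY|/4$. Le Cam's two-point argument with means $\pm c\sqrt{s_0/n}$ gives the first term of (b).

It remains to construct a problem that gives the second term. Taking the worse of the two then proves (b).

### D.3 A field whose zeros lie at the end of a path

There are $M\ge2^{cd}$ vectors $v_1,\dots,v_M\in\mathbb R^d$ such that

$$\tfrac14\|\alpha\|\le\Big\|\sum_i\alpha_iv_i\Big\|\le\tfrac12\|\alpha\|\tag{12}$$

whenever $\alpha$ has at most six nonzero entries (Baraniuk et al., 2008). Let $b_1,\dots,b_M$ be a uniformly random ordering of these vectors that begins with $v_1,v_2,v_3$. Put $b_0=0$.

Define $\Gamma(t)=tb_1/2$ on $[0,1]$. For $1\le i<M$ and $0\le a\le1$, define

$$\Gamma(i+a)=\tfrac12(1-a)^2b_{i-1}+\big(\tfrac12+a-a^2\big)b_i+\tfrac12a^2b_{i+1}.$$

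The curve lies in $\frac12\mathbb B$. Its speed lies in $[c,C]$, and its unit tangent $T$ is $C$-Lipschitz. It has two further properties.

1. **Separation:** $\|\Gamma(t)-\Gamma(t')\|\ge c\min\{1,|t-t'|\}$. For distant parameters the coefficient supports are disjoint. For nearby ones, the coefficients $\alpha_i$ of the $b_i$ satisfy $\sum_ii\alpha_i=t-\frac12$ when $t\ge1$, and $\sum_ii\alpha_i=t/2$ before that. Their sum is one when $t\ge2$, so the index $i$ can then be recentered. Now apply (12).
2. **No reversal:** for $t\ge1$, every convex combination of $\Gamma$ and $\|\Gamma\|T$ has norm at least $c$. The coefficients of $\Gamma$ sum to at least $1/2$, and those of $T$ have nonnegative sum. A combination with weight $\lambda$ on $\Gamma$ therefore has norm at least $\max\{c\lambda,(1-2\lambda)\|\Gamma\|\}$.

By separation and the tangent bound, every chord is within $C$ times its squared length of the tangent cone at either end. Federer (1959, Theorems 4.18 and 4.8) then gives a constant $h\le1/100$ with the following consequences. Nearest-point projection onto the curve is unique and 2-Lipschitz within distance $4h$. A point displaced normally from $\Gamma(t)$ by less than $4h$ projects back to $\Gamma(t)$.

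In this tube, let $r$ be the distance from $w$ to the curve and $t(w)$ the parameter of its projection. Define

$$U(w)=A_1(r)T+A_2(r)\Gamma-A_3(r)\|\Gamma\|T,$$

where $\Gamma$ and $T$ are evaluated at $t(w)$. The functions $A_1,A_2,A_3$ are piecewise linear. Their values at $r=0,h,2h,3h$ are $(1,0,0,0)$, $(1,1,1,0)$ and $(0,0,1,0)$, respectively. Set $U=0$ for $r\ge3h$.

For small enough $h$, we have $\|U(w)-w\|\ge c$ whenever $r\ge3h$ or $t(w)<M$. There are four cases.

- If $r\ge3h$, then $U=0$ and $\|w\|\ge3h$.
- If $t(w)=0$, then $U-w=A_1T-w$ with $\langle w,T\rangle\le0$. Its squared norm is at least $A_1^2+r^2$.
- If $t(w)>0$ and either $r\le2h$ or $t(w)\le1$, the component orthogonal to $T$ has norm $r$. When $r\le h/2$, the tangential component is at least $1/2$.
- Otherwise $2h<r<3h$ and $t(w)>1$. Here $A_2=A_3$, so the no-reversal property gives norm at least $c-3h$.

Put $U_i(w)=(1-|t(w)-i|)_+U(w)$ for $0\le i<M$. Each $U_i$ is bounded and Lipschitz with absolute constants, and locally at most three are nonzero. The functions $U_0,U_1,U_2$ do not depend on the ordering.

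For $i\ge3$, the normal-displacement property shows that $U_i$ is determined by the two adjacent pieces of the curve. Thus

$$U_i=W[b_{i-2},b_{i-1},b_i,b_{i+1}]$$

for a known rule $W$ that does not depend on $i$.

The field $F(w)=-w+\sum_iU_i(w)$ has norm at least $c$, except within $3h$ of the last piece $\Gamma([M-1,M])$.

### D.4 Hiding the end

Let $q=c_1\min\{1,d/(n+N)\}$ for a small constant $c_1$. With probability $1-q$, an input $x$ is empty. Otherwise it contains each directed edge $(b_i,b_{i+1})$ independently with probability $1/2$. Labels are constant and the teacher is perfect. Define

$$V(w;x)=c_2\sqrt q\,\Big(-w+U_0(w)+U_1(w)+U_2(w)+\frac8q\sum W[\cdot](w)\Big),$$

where the sum runs over directed three-edge paths in $x$.

Each such path of the ordering is present with probability $q/8$. Hence $\mathbb EV=c_2\sqrt q\,F$. The norm and Lipschitz constant of $V$ are at most $Cc_2\sqrt q\,(1+\mathbf 1_{x\ne\emptyset}/q)$, so Assumption 7.1 holds for small $c_2$.

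Outside the tube $F=-w$, and the tube stays away from the boundary of $\mathbb B$. Thus $w+\mathbb EV\in\mathbb B$ for small $c_2$, and $\operatorname{res}(w)=c_2\sqrt q\,\|F(w)\|$.

With probability at least $0.95$, at most $20c_1d$ examples take the second branch in the definition of $x$. For small $c_1$, each edge is then missed by all of them independently, with probability at least $M^{-1/2}$. So for large $d$, with probability at least $0.9$, the observed edges and the two known initial edges split the path into an initial segment and at least $\sqrt M/2$ other segments.

All compatible orderings have the same likelihood. Given the data, the other segments therefore occur in uniformly random order. Any specified vertex equals $b_{M-1}$ with conditional probability at most $4/\sqrt M$.

Suppose that the output has residual below $c\sqrt q$. It is then within $3h$ of a three-sparse combination whose coefficient on $b_{M-1}$ is at least $1/2$. Using only the output, select any three-sparse combination within $3h$ of it. By (12), the two coefficient vectors differ by at most $24h<1/2$. The selected support must therefore contain $b_{M-1}$.

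This has probability at most $0.1+12/\sqrt M\le2/3$. With probability at least $1/3$, the residual is thus at least $c\sqrt q$. Averaging yields a fixed ordering with the same property, which proves (b). □
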